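# The Approximation Error of Distributed Gibbs Sampling for Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate distributed latent Dirichlet allocation (AD-LDA) is a standard way to parallelize collapsed Gibbs sampling for topic models. Its processors use counts that can be a full sweep out of date, so it does not preserve the posterior, and the size of its total error has remained an open question. We answer this question in the large-corpus regime, near any nondegenerate interior mode of the likelihood. For every number of processors $P$ and every partition of the $n$ documents, a warm-started run comes within $O(1)$ Kullback–Leibler divergence of the local posterior in $O(\log n)$ sweeps and stays there for exponentially long. Its counts have a Gaussian limit with the correct mean and at least $P/(2P-1)$ times the posterior variance. This factor is sharp. With randomly dealt documents and $P\ge2$, the variance is strictly underestimated, so the total error does not vanish. For sufficiently small shards, we also prove a stationarity guarantee that needs no warm start.

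## 1 Introduction

Latent Dirichlet allocation (LDA; Blei et al., 2003) is commonly fitted by collapsed Gibbs sampling (Griffiths & Steyvers, 2004). Every update reads a global table of topic–word counts, which makes the sampler sequential. AD-LDA (Newman et al., 2007; 2009) gives each processor a shard of the corpus and a private copy of the table, and merges the copies once per sweep. It predicts well in experiments, but the distribution of its output is not understood. Magnusson et al. (2018) point out that its total approximation error is unknown and that no theory supports treating it as an approximation to the posterior. Terenin et al. (2019) describe conflicting evidence on whether more parallelism raises or lowers the error.

We determine the law of AD-LDA as the number of documents grows, with the vocabulary, number of topics and maximum document length held fixed. The algorithm is analyzed without modification, including its deterministic token-by-token scan. We show that stale counts cannot destabilize a regular mode, however the corpus is partitioned, and that the divergence from the posterior is $O(1/n)$ per document. The remaining error affects uncertainty about corpus-wide quantities. Its worst-case variance loss increases with $P$ and saturates at one half.

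### 1.1 Related Work and Alternative Approaches

The closest analyses are those of Ihler & Newman (2012) and Johnson et al. (2013), surveyed by Angelino et al. (2016). The former bounds one-step errors in a modified algorithm using quantities measured at run time. The latter treats Gaussian targets through matrix splittings and proves stability under generalized diagonal dominance. We borrow the splitting viewpoint, along with the description of exact Gaussian samplers by Fox & Parker (2017). Our target is discrete, and we need no dominance condition.

De Sa et al. (2016) and Daskalakis et al. (2018) study asynchronous Gibbs sampling under Dobrushin's condition. Their bounds are informative for delays much shorter than a sweep. Nielsen (2000) proves asymptotic normality of stochastic EM, and Zaheer et al. (2016) use stochastic EM to justify a fully parallel topic sampler. In those methods the topics stay frozen throughout a sweep. In AD-LDA, each processor's topics evolve separately.

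For exact samplers, Jonasson (2026) derives mean-field mixing times with applications to LDA, and Blanca & Rafid (2026) analyze a systematic scan for the mean-field Potts model. Exact Gibbs sampling for LDA can take exponentially long to move between modes (Jonasson, 2017). We therefore measure accuracy within a mode.

## 2 Preliminaries and Problem Setup

This section specifies the model, the algorithm and the distribution against which we measure error.

### 2.1 Latent Dirichlet Allocation

There are $K\ge2$ topics, $V\ge2$ words and $n$ documents $w_i$ of lengths $1\le L_i\le L$. The rows of the $K\times V$ topic matrix $\phi$ have independent $\mathrm{Dirichlet}(\beta)$ priors. After integrating out the $\mathrm{Dirichlet}(\alpha)$ topic proportions, the assignments $z_i\in[K]^{L_i}$ satisfy
$$p(w_i,z_i\mid\phi)=p_\alpha(z_i)\prod_j\phi_{z_{ij}w_{ij}},\qquad p_\alpha(z_i)\propto\prod_k\Gamma(\alpha+\#\{j:z_{ij}=k\}).$$

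Let $T_i(z_i)$ be the topic–word count matrix of document $i$, and let $S(z)=\sum_iT_i(z_i)$. Write
$$\mu_i^\phi=p(z_i\mid w_i,\phi),\qquad \ell(\phi)=\frac1n\sum_i\log p(w_i\mid\phi).$$
A dot subscript denotes summation over that index, $\phi(s)$ is the row normalization of a matrix $s$, and $|\cdot|$ is the Euclidean norm.

### 2.2 Distributed Collapsed Gibbs Updates

Partition the documents into $P$ ordered shards $I_1,\dots,I_P$, where $1\le P\le n$.

**Algorithm 1 (one sweep of AD-LDA).**

1. Give each processor a copy of $S(z_t)$.
2. Each processor scans its documents in order, token by token. It removes token $(i,j)$ from its copy to obtain $S^-$, draws $z_{ij}=k$ with probability proportional to
$$(\alpha+\#\{l\ne j:z_{il}=k\})\,\frac{\beta+S^-_{kw_{ij}}}{V\beta+S^-_{k\cdot}},\tag{1}$$
and adds the token back.
3. Merge all changes, obtaining $z_{t+1}$ and $S(z_{t+1})$.

The case $P=1$ is the exact collapsed sampler. Let $\nu_t$ be the law of $z_t$. The usual topic estimate $\phi_t$ has entries $(\beta+S_{kv}(z_t))/(V\beta+S_{k\cdot}(z_t))$.

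Let $R_i^\phi$ be the kernel of one pass through document $i$ when the fraction in (1) is replaced by $\phi_{kw_{ij}}$. This kernel preserves $\mu_i^\phi$.

### 2.3 Regular Modes and the Local Posterior

The corpus is deterministic and need not come from the model. Fix $\kappa>0$. Constants $c,C,\delta>0$ depend only on $K,V,L,\alpha,\beta,\kappa$. In particular, they never depend on $P$ or the shards. We take $n$ sufficiently large.

**Assumption 2.1 (regular mode).** The topic matrix $\hat\phi$ has all entries at least $\kappa$. On directions with zero row sums, $\nabla\ell(\hat\phi)=0$ and $\nabla^2\ell(\hat\phi)\preceq-\kappa I$.

Put $\mu_i=\mu_i^{\hat\phi}$, $R_i=R_i^{\hat\phi}$ and $\mu=\bigotimes_i\mu_i$. Choose a constant $\delta_*$ such that, within $2\delta_*$ of $\hat\phi$, the entries exceed $\kappa/2$ and $\nabla^2\ell\preceq-\kappa I/2$. The **local posterior** $\pi$ is the posterior law of $z$ conditioned on $|\phi-\hat\phi|\le\delta_*$.

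**Assumption 2.2 (warm start).** $\nu_0\le e^{\delta n}\mu$, for a sufficiently small constant $\delta$.

For example, one may draw the $z_i$ independently from $\mu_i^{\phi'}$ for any $\phi'$ with $|\phi'-\hat\phi|\le c\delta$. Any consistent preliminary estimate suffices.

**Proposition 2.3.** Suppose documents of length $L\ge3$ are drawn independently from LDA, with a positive topic matrix $\phi_\star$ of rank $K$. Almost surely, for some $\kappa>0$ and all large $n$, Assumption 2.1 holds with $\hat\phi\to\phi_\star$. The full posterior is exponentially close in total variation to the average of the $K!$ relabelings of $\pi$.

## 3 Main Results

We first introduce the operators that describe the limit, and then state the accuracy results. Complete proofs are in the appendices.

### 3.1 Limit objects and information operators

Let $\hat s=n^{-1}\sum_i\mu_i(T_i)$. Since $\partial\ell/\partial\phi_{kv}=\hat s_{kv}/\hat\phi_{kv}$ at $\hat\phi$, stationarity gives $\hat\phi=\phi(\hat s)$. Define two Hilbert spaces:
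$$\mathcal T=\Big\{u:\sum_v\hat\phi_{kv}u_{kv}=0\text{ for all }k\Big\},\qquad \|u\|^2=\sum_{k,v}\hat s_{kv}u_{kv}^2,$$
$$H=\{(f_i)_{i\le n}:\mu_i(f_i)=0\},\qquad \|f\|^2=\frac1n\sum_i\mu_i(f_i^2).$$

The score operator $U:\mathcal T\to H$ sends $u$ to the centered versions of the functions $\sum_ju_{z_{ij}w_{ij}}$. Differentiating twice gives the missing-information identity (Louis, 1982), with the product taken entrywise:
$$\|u\|^2-\|Uu\|^2=-\frac{d^2}{d\epsilon^2}\ell(\hat\phi(1+\epsilon u))\Big|_{\epsilon=0}\ge c\|u\|^2.\tag{2}$$
Set $G=UU^*$ and $\Lambda=I-G$. By (2), $cI\preceq\Lambda\preceq I$.

To encode the scan, let $b=\lceil n^{1/3}\rceil$. Cut every shard with at least $b$ documents into consecutive **blocks** of between $b$ and $2b$ documents. Pool all smaller shards into one further block. Write $j\prec i$ if $j$ lies in an earlier block of the same shard as $i$.

Let $E_D$ restrict an element of $H$ to a document set $D$, and let $R$ act on $H$ by $(Rf)_i=R_if_i$. Define
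$$(G_\prec f)_i=(GE_{\{j:j\prec i\}}f)_i,$$
$$M=(I-R^*)^{-1}-G_\prec,\qquad N=(I-R)^{-1}+(I-R^*)^{-1}-I.$$
Appendix A shows that $I-R$ and $M$ are invertible. We write $M^{-*}=(M^*)^{-1}$.

A **statistic** has the form
$$Z(z)=n^{-1/2}\sum_if_i(z_i),\qquad f_i=h(w_i,\cdot)-\mu_i(h(w_i,\cdot)),$$
with $h$ bounded uniformly in $n$. This includes every fixed linear combination of counts. To first order, it also includes $\sqrt n(\phi_t-\hat\phi)_{kv}$, for which
$$f=Uu,\qquad u_{k'v'}=\mathbf 1\{k'=k\}\,(\mathbf 1\{v'=v\}-\hat\phi_{kv})/\hat s_{k\cdot}.\tag{3}$$
Given a statistic, put $y_0=M^{-*}f$ and $y_{m+1}=y_m-M^{-*}\Lambda y_m$, and define
$$\sigma^2_{\rm post}=\langle f,\Lambda^{-1}f\rangle,\qquad \sigma^2_{\rm AD}=\sum_{m\ge0}\langle y_m,Ny_m\rangle.$$

We write $Z\approx\mathcal N(0,\sigma^2)$ if the bounded-Lipschitz distance between the laws tends to zero as $n\to\infty$.

**Proposition 3.1.** Under Assumption 2.1, if $z\sim\pi$ then $Z(z)\approx\mathcal N(0,\sigma^2_{\rm post})$.

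### 3.2 Total approximation error

A subscript $D$ on a law denotes its marginal on the documents in $D$.

**Theorem 3.2 (total error).** Suppose Assumptions 2.1 and 2.2 hold. For every $P$, every choice of ordered shards, every $C\log n\le t\le e^{cn}$ and every $D\subseteq[n]$,
$$\mathrm{KL}(\nu_{t,D}\,\|\,\pi_D)\le C\,\frac{|D|}{n}.$$

Taking $D=[n]$ bounds the error in the joint law of all assignments by a constant. By Pinsker's inequality, any $o(n)$ documents are jointly sampled with vanishing total variation error.

### 3.3 Gaussian limit and uncertainty quantification

Bounded divergence still allows poorly calibrated uncertainty. The next result limits the loss of variance by a factor that does not depend on the model.

**Theorem 3.3 (Gaussian limit).** In the setting of Theorem 3.2, $Z(z_t)\approx\mathcal N(0,\sigma^2_{\rm AD})$ for every statistic, and
$$\frac{P}{2P-1}\,\sigma^2_{\rm post}-o(1)\ \le\ \sigma^2_{\rm AD}\ \le\ \min\{P,C\}\,\sigma^2_{\rm post}.$$

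Thus the limiting standard deviation is at least $1/\sqrt2$ times its posterior value. For a nondegenerate statistic, a central 95% interval computed from AD-LDA has limiting posterior probability at least 83%.

### 3.4 Sharpness under balanced partitions

Fix $P$, and call a sequence of corpora with $P$ equal shards **balanced** if two conditions hold. First, $\hat\phi$ converges. Second, for some distribution $\varpi$ and all $x\in[0,1]$, the first $\lfloor xn/P\rfloor$ documents of every shard contain $x\varpi(w)n/P+o(n)$ copies of each document $w$. The second condition holds almost surely for i.i.d. documents dealt independently of their contents.

**Theorem 3.4 (exact variance loss).** In the setting of Theorem 3.2, suppose the sequence is balanced, $P\ge2$, and $h$ converges.

1. The variance loss is
$$\sigma^2_{\rm post}-\sigma^2_{\rm AD}=\Big(1-\frac1P\Big)\sum_{m\ge0}\|U^*y_m\|^2+o(1).$$
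2. For each topic entry (3), the loss is eventually at least $c$. Consequently, $\liminf_n d_{\rm TV}(\nu_t,\pi)\ge c$.
3. In the model of Proposition 2.3, for any fixed $\phi_\star$ there are statistics with
$$\lim_{\alpha\to\infty}\limsup_{n\to\infty}\left|\frac{\sigma^2_{\rm AD}}{\sigma^2_{\rm post}}-\frac P{2P-1}\right|=0.$$

For balanced partitions the total KL error is therefore $\Theta(1)$. Neither more data nor more processors removes it.

### 3.5 Behavior without a warm start

Let $\mathrm{EM}(\phi)$ be the row normalization of $\sum_i\mu_i^\phi(T_i)$. The positive fixed points of this map are exactly the interior stationary points of $\ell$.

**Theorem 3.5 (global stationarity).** There is a constant $\eta>0$ with the following property. Suppose each word occurs at least $\kappa n$ times, $z_0$ gives each topic at least $\kappa n$ tokens, and each shard has at most $\eta n$ documents. Then, without Assumptions 2.1 and 2.2, for $1\le T\le e^{cn}$,
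$$\frac1T\sum_{t<T}\mathbb E\,|\mathrm{EM}(\phi_t)-\phi_t|^2\le\frac{C}{\min\{T,\log n\}}.$$

### 3.6 Proof sketch of Theorems 3.2 and 3.3

The count table alone is not Markov, so we track it jointly with the empirical laws of the assignments within blocks. Their fluctuations $X_t$ approximately satisfy
$$M(X_{t+1}-X_t)=-\Lambda X_t+\text{noise},$$
with noise covariance $N/n$. Preserving the posterior covariance would require $N_*/n$, where $N_*=M+M^*-\Lambda$.

The main step compares $N$ and $N_*$. Their difference is essentially the interaction between shards. We decompose a document scan into token increments and use the fact that the variances of these increments cannot exceed the complete-data information. The interaction is then at most a fraction $1-1/P$ of $N$, in both directions. This gives both stability and the variance bounds. A regeneration argument converts the resulting $n^{-1/2}$ control of the counts into the KL bound.

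## 4 Discussion and Future Work

In large corpora, AD-LDA reproduces the posterior center and the posterior law of any small fraction of the documents. Under random partitioning, it also systematically understates uncertainty about the topics. The first fact is consistent with its good predictive performance, while the second matters when its samples are used for intervals.

Our results have several limitations. We do not track how the constants grow with $K,V,L$. The accuracy results exclude boundary and degenerate modes, and they do not describe the relative weights of different modes at exponentially long times. Theorem 3.5 requires small shards and does not rule out saddle points. Growing vocabularies and synchronization less often than once per sweep remain to be studied.

## References

- Anandkumar, A., Ge, R., Hsu, D., Kakade, S., and Telgarsky, M. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
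- Angelino, E., Johnson, M., and Adams, R. Patterns of scalable Bayesian inference. arXiv:1602.05221, 2016.
- Blanca, A. and Rafid, M. T. Mixing and cutoff for the systematic scan dynamics of the mean-field ferromagnetic Potts model. arXiv:2607.09841, 2026.
- Blei, D., Ng, A., and Jordan, M. Latent Dirichlet allocation. *JMLR*, 2003.
- Daskalakis, C., Dikkala, N., and Jayanti, S. HOGWILD!-Gibbs can be PanAccurate. *NeurIPS*, 2018.
- De Sa, C., Olukotun, K., and Ré, C. Ensuring rapid mixing and low bias for asynchronous Gibbs sampling. *ICML*, 2016.
- Fox, C. and Parker, A. Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. *Bernoulli*, 2017.
- Griffiths, T. and Steyvers, M. Finding scientific topics. *PNAS*, 2004.
- Hall, P. and Heyde, C. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- Halperin, I. The product of projection operators. *Acta Sci. Math. (Szeged)*, 1962.
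- Ihler, A. and Newman, D. Understanding errors in approximate distributed latent Dirichlet allocation. *IEEE TKDE*, 2012.
- Johnson, M., Saunderson, J., and Willsky, A. Analyzing Hogwild parallel Gaussian Gibbs sampling. *NeurIPS*, 2013.
- Jonasson, J. Slow mixing for latent Dirichlet allocation. *Statistics & Probability Letters*, 2017.
- Jonasson, J. The mixing time of mean-field Gibbs–Ornstein–Uhlenbeck processes. arXiv:2610.08103, 2026.
- Kruskal, J. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 1977.
- Louis, T. Finding the observed information matrix when using the EM algorithm. *JRSS B*, 1982.
- Magnusson, M., Jonsson, L., Villani, M., and Broman, D. Sparse partially collapsed MCMC for parallel inference in topic models. *JCGS*, 2018.
- Neal, R. and Hinton, G. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.
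- Newman, D., Asuncion, A., Smyth, P., and Welling, M. Distributed inference for latent Dirichlet allocation. *NeurIPS*, 2007.
- Newman, D., Asuncion, A., Smyth, P., and Welling, M. Distributed algorithms for topic models. *JMLR*, 2009.
- Nielsen, S. F. The stochastic EM algorithm: estimation and asymptotic results. *Bernoulli*, 2000.
- Terenin, A., Magnusson, M., Jonsson, L., and Draper, D. Pólya urn latent Dirichlet allocation: a doubly sparse massively parallel sampler. *IEEE TPAMI*, 2019.
- Zaheer, M., Wick, M., Tristan, J.-B., Smola, A., and Steele, G. Exponential stochastic cellular automata for massively parallel inference. *AISTATS*, 2016.

## Appendix A Preliminaries for the Proofs

### A.1 Consequences of the assumptions

Each document has at most $K^L$ assignments. Under Assumption 2.1, all entries of $\mu_i$, $R_i$ and $\hat s$ are at least $c$. Hence, for a constant $\theta\in(0,1)$,
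$$R_i=\theta\mu_i+(1-\theta)\widetilde R_i,\tag{A.1}$$
where $\widetilde R_i$ is a kernel preserving $\mu_i$. It follows that $\|R\|\le1-\theta$.

Write $\|f_i\|^2=\mu_i(f_i^2)$ and $\|f\|_\infty=\max_i\|f_i\|$. Since $\|Uu\|_\infty\le C\|u\|$,
$$\|GE_Df\|_\infty\le\frac Cn\sum_{j\in D}\|f_j\|.\tag{A.2}$$
Thus $G$, $G_\prec$ and $G_\prec^*$ are bounded from $\|\cdot\|$ to $\|\cdot\|_\infty$.

For an operator $A$, let $A_{\rm sh}=\sum_pE_{I_p}AE_{I_p}$. The operator $G_{\rm sh}-G_\prec-G_\prec^*$ is the sum of $E_DGE_D$ over the small shards and the blocks of the large shards. These sets are disjoint and have size at most $2b$. Therefore
$$N_*:=M+M^*-\Lambda=N+(G-G_{\rm sh})+G_0,\qquad 0\preceq G_0\preceq Cn^{-2/3}I.\tag{A.3}$$

### A.2 Technical lemmas

**Lemma A.1 (interaction between shards).** We have $N\succeq I/L$. Moreover, for some $\gamma\le1-c$ and all $y\in H$,
$$|\langle y,(G-G_{\rm sh})y\rangle|\le\gamma\,(1-1/P)\,\langle y,Ny\rangle.$$

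*Proof.* Let $\Pi_{ij}$ be conditional expectation under $\mu_i$ given all assignments except $z_{ij}$. These are orthogonal projections, and $R_i=\Pi_{i1}\cdots\Pi_{iL_i}$.

We use the telescoping argument for products of projections (Halperin, 1962). Write $y=(I-R)x$, and set
$$d_{ij}=(I-\Pi_{ij})\Pi_{i,j+1}\cdots\Pi_{iL_i}x_i.$$
Then $y_i=\sum_jd_{ij}$, and Pythagoras' theorem gives
$$\|d\|^2:=\frac1n\sum_{i,j}\|d_{ij}\|^2=\|x\|^2-\|Rx\|^2=\langle y,Ny\rangle.\tag{A.4}$$
Cauchy–Schwarz now gives $N\succeq I/L$.

For $u\in\mathcal T$, put $a_{ij}=u_{z_{ij}w_{ij}}$. Define an operator $W$ into the space of arrays in (A.4) by
$$(Wu)_{ij}=(I-\Pi_{ij})(Uu)_i=(I-\Pi_{ij})a_{ij}.$$
We claim that $\gamma:=\|W\|^2\le1-c$. Take $\|u\|=1$, so that $n^{-1}\sum_{i,j}\|a_{ij}\|^2=1$ and
$$\omega^2:=\frac1n\sum_{i,j}\|\Pi_{ij}a_{ij}\|^2=1-\|Wu\|^2.$$
The quantity $\|\Pi_{ij}a_{ij}\|\,\|a_{il}\|$ bounds $|\mu_i(a_{ij}a_{il})|$ when $l\ne j$. It also bounds $|\mu_i(a_{ij})\mu_i(a_{il})|$ for all $l$. Expanding the variance of $\sum_ja_{ij}$ therefore yields $1-\|Uu\|^2\le2L\omega$. By (2), $\omega\ge c$, which proves the claim.

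Since $\Pi_{ij}d_{ij}=0$, we have $U^*E_Dy=W^*E_Dd$ for every $D$. With $F=WW^*$, it follows that
$$\langle y,(G-G_{\rm sh})y\rangle=\langle d,(F-F_{\rm sh})d\rangle.$$
For any $A\succeq0$, Cauchy–Schwarz gives $A\preceq PA_{\rm sh}$, and hence $A-A_{\rm sh}\preceq(1-1/P)A$. Applying this to $F$ and to $\gamma I-F$ shows that $\|F-F_{\rm sh}\|\le\gamma(1-1/P)$. Equation (A.4) finishes the proof. ∎

With $g=\gamma(1-1/P)$, the lemma and (A.3) give
$$(1-g)N\preceq N_*\preceq(1+g)N+Cn^{-2/3}I.\tag{A.5}$$
Let $B=I-M^{-1}\Lambda$ and $\|x\|_\Lambda^2=\langle x,\Lambda x\rangle$. The next lemma uses the classical Householder–John argument for matrix splittings.

**Lemma A.2 (stability).** The norms of $M$ and $M^{-1}$ are at most $C$. For a constant $\lambda<1$, we have $\|Bx\|_\Lambda\le\lambda\|x\|_\Lambda$ and $\|y_m\|\le C\lambda^m\|f\|$. Furthermore,
$$\sigma^2_{\rm post}=\sum_{m\ge0}\langle y_m,N_*y_m\rangle.\tag{A.6}$$

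*Proof.* Section A.1 bounds $M$. By (A.5), $M+M^*\succeq N_*\succeq cI$, which bounds $M^{-1}$. Direct expansion gives
$$\Lambda-B^*\Lambda B=\Lambda M^{-*}N_*M^{-1}\Lambda,\qquad \Lambda^{-1}-B\Lambda^{-1}B^*=M^{-1}N_*M^{-*}.\tag{A.7}$$
The first right side is at least $cI$, proving the contraction. Since $y_m=M^{-*}(B^*)^mf$, the bound on $y_m$ follows. Evaluating the second identity at $(B^*)^mf$ and summing gives (A.6). ∎

### A.3 Proofs of the propositions

*Proof of Proposition 2.3.* For known symmetric $\alpha$, the tensors $\sum_k\phi_k^{\otimes2}$ and $\sum_k\phi_k^{\otimes3}$ are polynomial functions of the law of the first three words (Anandkumar et al., 2014, Theorem 3.5). If $\phi$ gives the same document law as $\phi_\star$, the first tensor forces $\phi$ to have rank $K$. A three-way decomposition with linearly independent factors has unique rank-one terms (Kruskal, 1977). Thus $\phi$ is a relabeling of $\phi_\star$.

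Suppose a direction $\xi$ with zero row sums has zero Fisher information. The derivative of $\sum_k\phi_k^{\otimes3}$ along $\xi$ then vanishes. Choose $\psi_k$ with $\psi_k^\top\phi_{\star l}=\mathbf 1\{k=l\}$. Contracting that derivative twice with $\psi_k$ gives
$$\xi_k+2(\psi_k^\top\xi_k)\phi_{\star k}=0.$$
Summing the entries gives $\psi_k^\top\xi_k=0$, so $\xi_k=0$.

The expected log-likelihood $\ell_\infty$ therefore has exactly $K!$ maximizers, all nondegenerate. There are finitely many possible documents, and their frequencies converge almost surely to positive limits. Thus $\ell\to\ell_\infty$ in $C^2$ near the maximizers. Since all summands are nonpositive, also $\ell=(1+o(1))\ell_\infty$ uniformly. This gives Assumption 2.1 and a likelihood gap bounded away from zero outside the $K!$ balls of radius $\delta_*$. The balls are disjoint by strong concavity, and symmetry gives them equal posterior mass. ∎

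*Proof of Proposition 3.1.* Write $\phi=\hat\phi(1+u)$. On the conditioning ball, the prior is smooth and bounded above and below, and $\ell$ is strongly concave with bounded third derivatives. Laplace's method and (2) give
$$\sqrt n\,u\approx\mathcal N(0,(I-U^*U)^{-1}),\qquad \mathbb E|\phi-\hat\phi|^2\le C/n.\tag{A.8}$$
Given $\phi$, the variable $Z$ is a sum of independent terms of size $O(n^{-1/2})$. Its mean is $\sqrt n\langle U^*f,u\rangle+O(\sqrt n\|u\|^2)$, and its variance is $\|f\|^2+O(\|u\|)$. The conditional central limit theorem gives a centered Gaussian approximation with variance
$$\|f\|^2+\langle U^*f,(I-U^*U)^{-1}U^*f\rangle=\langle f,\Lambda^{-1}f\rangle.\qquad∎$$

## Appendix B Proof of Theorems 3.2 and 3.3

### B.1 Overview and notation

Part 1 derives a recursion with an explicit remainder, and Part 2 controls that remainder. Parts 3 and 4 deduce the two theorems.

A **cell** is a maximal set of identical documents within a block. Let $H'\subseteq H$ consist of the elements whose components agree within each cell. Its dimension is at most $Cn^{2/3}$. The operators $R,G,G_\prec$ and their adjoints preserve $H'$.

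Let $q_{i,t}$ be the empirical law of the assignments in the cell of $i$. Put $X_{i,t}=q_{i,t}/\mu_i-1$, so that $X_t\in H'$ and
$$\langle f,X_t\rangle=\frac1n\sum_if_i(z_{i,t})\qquad(f\in H').$$
Define
$$s_{i,t}=\frac1n\sum_{j\prec i}T_j(z_{j,t+1})+\frac1n\sum_{j\not\prec i}T_j(z_{j,t}),\qquad r_t=\max_i|s_{i,t}-\hat s|.$$
Every table used to update document $i$ is within $Cb$ of $ns_{i,t}$. Each coordinate of $s_{i,t}-\hat s$ has the form
$$\langle f',X_{t+1}\rangle+\langle f'',X_t\rangle\tag{B.1}$$
for deterministic, bounded $f',f''\in H'$.

Reveal each sweep shard by shard and document by document. Let $Q_{i,t}$ be the conditional law of $z_{i,t+1}$ given everything revealed earlier. Define $\varepsilon_{t+1}\in H'$ by
$$\langle f,\varepsilon_{t+1}\rangle=\frac1n\sum_i\big(f_i(z_{i,t+1})-Q_{i,t}f_i\big)\qquad(f\in H').$$
For deterministic $f^t\in H'$, Azuma's inequality shows that $\sum_t\langle f^t,\varepsilon_t\rangle$ is sub-Gaussian with variance proxy $C\sum_t\|f^t\|^2/n$. A $1/2$-net of the unit sphere of $H'$ then gives
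$$\mathbb P(\|\varepsilon_t\|>x)\le\exp(Cn^{2/3}-cnx^2).\tag{B.2}$$
The same bound holds for $X_0$ under $\mu$, and hence under $\nu_0$ with an extra factor $e^{\delta n}$.

### B.2 Part 1: linearization

**Lemma B.1.** Along every trajectory,
$$X_{t+1}=BX_t+M^{-1}(I-R^*)^{-1}(\varepsilon_{t+1}+e_{t+1}),\tag{B.3}$$
where
$$\|e_{t+1}\|\le C(r_t\|X_t\|+r_t^2+n^{-2/3}),\qquad r_t\le C(\|X_t\|+\|\varepsilon_{t+1}\|+n^{-2/3}).\tag{B.4}$$

*Proof.* Let
$$u_{i,t}=U^*\big(X_t+E_{\{j:j\prec i\}}(X_{t+1}-X_t)\big).$$
With $\Delta=s_{i,t}-\hat s$, the definition of $U$ gives $(u_{i,t})_{kv}=\Delta_{kv}/\hat s_{kv}-\Delta_{k\cdot}/\hat s_{k\cdot}$. For small $\Delta$, it follows that $\phi(s_{i,t})=\hat\phi(1+u_{i,t})+O(|\Delta|^2)$.

Let $\dot R_i[u]$ be the derivative of $R_i^{\hat\phi(1+\epsilon u)}$ at $\epsilon=0$. Taylor's theorem applied to (1) yields
$$Q_{i,t}=(R_i+\dot R_i[u_{i,t}])(z_{i,t},\cdot)+O(|\Delta|^2+n^{-2/3}).\tag{B.5}$$
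All terms are bounded, so enlarging the constant makes (B.5) valid for every $\Delta$.

Average (B.5) over a cell, on which $u_{i,t}$ is constant. Replacing $q_{i,t}\dot R_i[u_{i,t}]$ by $\mu_i\dot R_i[u_{i,t}]$ costs $O(r_t\|X_{i,t}\|)$. Differentiating $\mu_i^\phi R_i^\phi=\mu_i^\phi$ gives
$$(\mu_i\dot R_i[u])/\mu_i=(I-R_i^*)(Uu)_i.$$
We conclude that
$$X_{t+1}=R^*X_t+(I-R^*)\big[GX_t+G_\prec(X_{t+1}-X_t)\big]+\varepsilon_{t+1}+e_{t+1},$$
with the stated bound on $e_{t+1}$. Rearranging gives (B.3).

For the second bound, put $\rho_i=|s_{i,t}-\hat s|$. Equation (B.5) also gives
$$\|X_{j,t+1}\|\le\|X_{j,t}\|+\|\varepsilon_{j,t+1}\|+C(\rho_j+n^{-2/3}).$$
Hence
$$\rho_i\le C(\|X_t\|+\|\varepsilon_{t+1}\|+n^{-2/3})+\frac Cn\sum_{j\prec i}\rho_j.$$
The discrete Grönwall inequality along each shard completes the proof. ∎

### B.3 Part 2: control of the remainder

Let $\lambda_1=(1+\lambda)/2$, and choose an integer $\tau=O(\log n)$ with $\lambda_1^\tau\le n^{-2}$. Put
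$$Y_t=\sum_{m<\tau}B^mM^{-1}(I-R^*)^{-1}\varepsilon_{t-m}.$$
By Lemma A.2, $\langle f,Y_t\rangle$ is sub-Gaussian with variance proxy $C\|f\|^2/n$ for deterministic $f\in H'$.

**Lemma B.2.** Fix $4\tau\le t\le e^{cn}$. With probability at least $1-n^{-10}$,
$$\|X_t\|\le Cn^{-1/6},\qquad r_t\le Cn^{-1/2}\log n,\qquad \max_{t'\in\{t,t+1\}}\|X_{t'}-Y_{t'}\|\le Cn^{-2/3}\log n.$$
Moreover, $\mathbb E|s_{i,t}-\hat s|^2\le C/n$ for every $i$.

*Proof.* Since the noise is bounded, Lemmas A.2 and B.1 give
$$\|X_{t'+1}\|_\Lambda\le\lambda\|X_{t'}\|_\Lambda+C_1\big(\|X_{t'}\|_\Lambda^2+\|\varepsilon_{t'+1}\|+n^{-2/3}\big).$$
Let $\delta_0=(\lambda_1-\lambda)/C_1$. When $\|X_{t'}\|_\Lambda\le\delta_0$, the quadratic term can be absorbed by replacing $\lambda$ with $\lambda_1$. This ball is invariant as long as the noise is below a small constant.

Choose $\delta$ and the exponent in the time horizon small enough. By (B.2), the process starts in the ball and remains there through time $t+1$, except with exponentially small probability. Outside a further event of probability $o(n^{-10})$, both of the following hold:

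- $\|\varepsilon_{t'}\|\le Cn^{-1/6}$ for $t-4\tau<t'\le t+1$.
- Every functional (B.1), with $Y$ in place of $X$, has magnitude at most $n^{-1/2}\log n$ at all times in $[t-2\tau,t]$.

The contraction and (B.4) now give $\|X_{t'}\|+r_{t'}\le Cn^{-1/6}$ on $[t-3\tau,t]$.

Suppose $r_{t'}\le a\le Cn^{-1/6}$ on $[t_0,t]$, where $t_0\ge t-3\tau$. Iterating (B.3) for $\tau$ steps gives
$$\|X_{t'}-Y_{t'}\|\le C(an^{-1/6}+n^{-2/3})\quad\text{on }[t_0+\tau,t+1].$$
By (B.1), $r_{t'}\le C(an^{-1/6}+n^{-1/2}\log n)$ on $[t_0+\tau,t]$. Apply this step three times, with $a$ successively of order $n^{-1/6}$, $n^{-1/3}$ and $n^{-1/2}\log n$. This proves the high-probability bounds.

The second-moment bound follows from (B.1), the approximation by $Y$, its sub-Gaussian bound, and boundedness on the exceptional event. ∎

### B.4 Part 3: proof of Theorem 3.3

Take $t\ge5\tau$, and put $x_m=(I-R)^{-1}y_m\in H'$. Lemma B.2 gives
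$$Z(z_t)=\sqrt n\sum_{m<\tau}\langle x_m,\varepsilon_{t-m}\rangle+o_{\mathbb P}(1).\tag{B.6}$$
The definition of $y_m$ implies
$$x_0=f+G_\prec^*y_0,\qquad x_{m+1}=Rx_m+Gy_m+G_\prec^*(y_{m+1}-y_m).$$
By (A.1), (A.2) and Lemma A.2, $\|x_m\|_\infty$ decays geometrically, uniformly in $n$. The sum in (B.6) is therefore a martingale sum with increments $O(n^{-1/2})$.

With $t'=t-m-1$, the conditional variances at lag $m$ add up to
$$\frac1n\sum_i\mathrm{Var}_{Q_{i,t'}}(x_{m,i})=\|x_m\|^2-\|Rx_m\|^2+O\big(\|x_m\|_\infty^2(r_{t'}+\|X_{t'}\|+n^{-2/3})\big).$$
Here we first replaced $Q_{i,t'}$ by $R_i(z_{i,t'},\cdot)$, and then replaced each cell's empirical law by $\mu_i$. By (A.4), the main term is $\langle y_m,Ny_m\rangle$. Lemma B.2 and a union bound show that the total is $\sigma^2_{\rm AD}+o_{\mathbb P}(1)$.

A martingale array with uniformly vanishing increments, whose total conditional variance converges in probability to a constant, has a centered Gaussian limit with that variance (Hall & Heyde, 1980, Chapter 3). Applying this along subsequences on which $\sigma^2_{\rm AD}$ converges proves the Gaussian approximation.

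Finally, (A.5) and (A.6) give
$$(1-g)\sigma^2_{\rm AD}\le\sigma^2_{\rm post}\le(1+g)\sigma^2_{\rm AD}+o(1).$$
Since $g\le\min\{1-1/P,\,1-c\}$, the variance bounds follow. ∎

### B.5 Part 4: proof of Theorem 3.2

Fix a nonempty $D$, and let $\mathcal E_t=\mathrm{KL}(\nu_{t,D}\|\mu_D)$, which is always at most $C|D|$. For $4\tau\le t\le e^{cn}$, put $\Delta_i=Q_{i,t}-R_i(z_{i,t},\cdot)$. By (B.5) and Lemma B.2, $\mathbb E|\Delta_i|^2\le C/n$.

Modify this one sweep by replacing $\Delta_i$ with zero whenever $\mu_i+\Delta_i/\theta$ is not a probability vector. By Lemma B.2, the modified and original sweeps can be coupled to agree with probability at least $1-n^{-10}$. The second-moment bound therefore survives. There are at most $e^{Cn}$ configurations, each of $\mu_D$-mass at least $e^{-Cn}$, so Fano's inequality shows that $\mathcal E_{t+1}$ changes by at most $1/n$.

By (A.1), the modified sweep can be generated as follows.

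1. Mark each document independently with probability $\theta$.
2. Update the unmarked documents independently using $\widetilde R_i$.
3. Visit the marked documents in order, drawing from $\mu_i+\Delta_i/\theta$.

This gives the correct law because $\Delta_i$ depends only on $z_t$ and the new assignments of earlier documents.

Condition on the marks, and let $D_0$ be the unmarked part of $D$. Apply the KL chain rule with $D_0$ first. By data processing, $D_0$ contributes at most $\mathrm{KL}(\nu_{t,D_0}\|\mu_{D_0})$. By convexity, each marked document contributes at most the conditional expectation of
$$\mathrm{KL}(\mu_i+\Delta_i/\theta\,\|\,\mu_i)\le C|\Delta_i|^2.$$

Next we use Shearer's inequality in the form
$$\mathbb E\,\mathrm{KL}(\nu_{t,D_0}\|\mu_{D_0})\le(1-\theta)\mathcal E_t.$$
To verify it, expand both divergences by the chain rule. Each term on the left appears with probability $1-\theta$ and conditions on fewer variables, so by convexity it is at most the corresponding term on the right.

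Averaging over the marks and using convexity again gives
$$\mathcal E_{t+1}\le(1-\theta)\mathcal E_t+C|D|/n.$$
After $O(\log n)$ further sweeps, $\mathcal E_t\le C|D|/n$. Taking $D=\{i\}$ also gives $d_{\rm TV}(\nu_{t,i},\mu_i)\le Cn^{-1/2}$.

It remains to replace $\mu$ by $\pi$. We have $\pi_D=\mathbb E_\phi\prod_{i\in D}\mu_i^\phi$, where $\phi$ has its locally conditioned posterior law. Jensen's inequality yields
$$\begin{aligned}
\mathrm{KL}(\nu_{t,D}\|\pi_D)
&\le\mathcal E_t+\sum_{i\in D}\mathbb E_\phi\,\nu_{t,i}\Big(\log\frac{\mu_i}{\mu_i^\phi}\Big)\\
&\le\mathcal E_t+C|D|\,\mathbb E_\phi\big[|\phi-\hat\phi|^2+n^{-1/2}|\phi-\hat\phi|\big].
\end{aligned}$$
The second line uses $\mathrm{KL}(\mu_i\|\mu_i^\phi)\le C|\phi-\hat\phi|^2$ and $|\log(\mu_i/\mu_i^\phi)|\le C|\phi-\hat\phi|$. Equation (A.8) finishes the proof. ∎

## Appendix C Proof of Theorem 3.4

**Part 1.** Let $\chi_i\in[0,1]$ be the relative position of document $i$ in its shard. Say that a sequence $v\in H$ has a *profile* if
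$$\max_{i,\zeta}|v_i(\zeta)-\bar v(\chi_i,w_i,\zeta)|\to0$$
for a function $\bar v$ that is continuous in its first argument and common to all shards. The statistic $f$ has a profile.

Suppose $v$ has a profile, and let $D$ be an interval of positions in one shard. By balance, $U^*E_Dv$ is a convergent Riemann sum. The convergence is uniform in the endpoints, and the limit is continuous in them and independent of the shard. Thus $G$ and $G_\prec^*$ preserve the property of having a profile. So does $R$, since $\hat\phi$ converges. Moreover,
$$M^{-*}=\sum_{r\ge0}\big((I-R)G_\prec^*\big)^r(I-R).$$
By (A.2) and strict triangularity, the $r$th term has operator norm at most $C^{r+1}/r!$ for $\|\cdot\|_\infty$. Hence $M^{-*}$ preserves profiles too, and each $y_m$ has one.

It follows that $U^*E_{I_p}y_m=U^*y_m/P+o(1)$, so
$$\langle y_m,(G-G_{\rm sh})y_m\rangle=(1-1/P)\|U^*y_m\|^2+o(1).$$
Sum over $m$ using (A.3), (A.6) and geometric decay.

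**Part 2.** For the $u$ in (3), at least $cn$ documents contain word $v$, and each has $\|(Uu)_i\|\ge c$. Thus $\|U^*f\|\ge\|Uu\|^2/\|u\|\ge c$.

Summing $\Lambda y_m=M^*(y_m-y_{m+1})$ gives $\sum_my_m=\Lambda^{-1}f$. Therefore
$$\Big\|\sum_mU^*y_m\Big\|=\|(I-U^*U)^{-1}U^*f\|\ge c.$$
By geometric decay, a bounded number of terms accounts for at least half this norm. Hence $\sum_m\|U^*y_m\|^2\ge c$, proving the variance gap. Both variances are bounded, so the expectations of $\cos Z$ under $\nu_t$ and $\pi$ eventually differ by at least a constant. This proves the total variation bound.

**Part 3.** Let $\xi_{11}=\xi_{22}=1$ and $\xi_{12}=\xi_{21}=-1$, with all other entries zero. Take $u=\xi/\hat\phi$ entrywise and $f=Uu$. All limits below take $n\to\infty$ first and then $\alpha\to\infty$.

As $\alpha\to\infty$, the document law and its derivatives converge to those of independent words drawn from $K^{-1}\sum_k\phi_k$. That law is constant in direction $\xi$. By (2), $\|u\|^2-\|Uu\|^2\to0$. Meanwhile $\|u\|$ has a positive limit, because $\hat s\to L\phi_\star/K$. Thus
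$$\sigma^2_{\rm post}\ge\frac{\|f\|^4}{\langle f,\Lambda f\rangle}\ge\frac{\|Uu\|^4}{\|u\|^2-\|Uu\|^2}\to\infty.$$

The laws $\mu_i$ tend to product measures, so $\|R\|\to0$ and $\|N-I\|\to0$. With $a=\sum_m\|y_m\|^2$, Part 1 gives
$$\sigma^2_{\rm AD}=(1+o(1))a,\qquad \sigma^2_{\rm post}=\sigma^2_{\rm AD}+\Big(1-\frac1P\Big)\Big(a-\sum_m\langle y_m,\Lambda y_m\rangle\Big)+o(1).$$
In particular $a\to\infty$. It suffices to show that the last sum is $O(\sqrt a)$.

By (A.5), $N_*\succeq I/(PL)$ and so $\|M^{-1}\|\le2PL$. The constant in (A.2) depends only on $L$ and $\min\hat s_{kv}$, so $\|M\|$ also stays bounded as $\alpha\to\infty$. The first identity in (A.7), with $M^*$ in place of $M$, gives
$$\|y_m\|_\Lambda^2-\|y_{m+1}\|_\Lambda^2\ge\frac{\|\Lambda y_m\|^2}{PL\|M\|^2}.$$
Thus $\sum_m\|\Lambda y_m\|^2=O(1)$ uniformly for large $\alpha$. Cauchy–Schwarz gives the required bound. ∎

## Appendix D Proof of Theorem 3.5

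We show that a deterministic version of AD-LDA decreases the EM free energy of Neal & Hinton (1998), and then couple it to the sampler.

### D.1 Uniform bounds

Consider nonnegative matrices $s$ whose column sums are the corpus word counts divided by $n$. Then $\sum_k\phi(s)_{kv}\ge\kappa/L$. Under $R_i^{\phi(s)}$, a token of word $v$ therefore receives topic $k$ with conditional probability between $c\phi(s)_{kv}$ and $C\phi(s)_{kv}$.

The lower bound gives a uniform Doeblin minorization, so $R_i^{\phi(s)}$ contracts total variation by a factor $1-c$. Also, $R_i^\phi$, $\mu_i^\phi$ and $\mathrm{EM}(\phi)$ are uniformly Lipschitz on topic matrices with column sums at least $\kappa/(2L)$, since their denominators are bounded below there.

Suppose a sweep starts with all row sums of $s=S/n$ at least $\kappa_0$. Every topic estimate used in the sweep is within $C\eta/\kappa_0+o(1)$ of $\phi(s)$. The conditional probabilities of receiving topic $k$, summed over all tokens, are therefore at least
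$$c\,(\kappa-C\eta/\kappa_0-o(1))\,n.$$
Choose $\kappa_0\le\min\{\kappa,1/K\}$ small, and then $\eta$ small, so that this exceeds $2\kappa_0n$. By Azuma's inequality, the row sums of $S(z_t)/n$ stay above $\kappa_0$ for $e^{cn}$ sweeps, except with exponentially small probability. Within a sweep they stay above $\kappa_0/2$.

### D.2 Descent of the deterministic sweep

For laws $q_i$ on the assignments, put $s=n^{-1}\sum_iq_i(T_i)$. Define, in scan order,
$$q_i'=q_iR_i^{\phi(s_i)},\qquad \Delta_i=\frac1n(q_i'-q_i)(T_i),$$
where $s_i$ is $s$ plus the $\Delta_j$ of all earlier documents in the same shard. By the calculation above, this map preserves the condition that row sums are at least $\kappa_0$.

Define
$$\Psi(s)=\max_\phi\langle s,\log\phi\rangle,\qquad \mathcal F(q)=\frac1n\sum_i\mathrm{KL}(q_i\|p_\alpha)-\Psi(s),$$
using the Euclidean inner product. The function $\mathcal F$ is bounded, and $\Psi$ is convex with gradient $\log\phi(s)$. We claim that
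$$\mathcal F(q)-\mathcal F(q')\ge c\,|\mathrm{EM}(\phi(s))-\phi(s)|^2.\tag{D.1}$$
By mixing with the uniform law and using continuity, we may assume every $q_i$ has full support.

Let $q_i^j$ be the law after $j$ token updates. Put $d_i=\sum_j\mathrm{KL}(q_i^{j-1}\|q_i^j)$ and $d=n^{-1}\sum_id_i$. By the chain rule, $d_i$ is exactly the decrease in divergence from $\mu_i^{\phi(s_i)}$. Hence
$$\mathrm{KL}(q_i'\|p_\alpha)-\mathrm{KL}(q_i\|p_\alpha)=-d_i+n\langle\Delta_i,\log\phi(s_i)\rangle.$$

Let $\Delta^p=\sum_{i\in I_p}\Delta_i$. Convexity and telescoping give
$$\sum_{i\in I_p}\langle\Delta_i,\log\phi(s_i)\rangle\le\Psi(s+\Delta^p)-\Psi(s).$$
Using convexity again at the merge, we obtain
$$\begin{aligned}
\mathcal F(q')-\mathcal F(q)
&\le-d+\sum_p\big[\Psi(s+\Delta^p)-\Psi(s)-\langle\Delta^p,\log\phi(s)\rangle\big]\\
&\le-d+\sum_{p,k,v}(\Delta^p_{kv})^2/s_{kv}.
\end{aligned}\tag{D.2}$$
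For the last step, let $\mathrm{kl}(x,y)=x\log(x/y)-x+y$. The bracket equals
$$\sum_{k,v}\mathrm{kl}(s_{kv}+\Delta^p_{kv},s_{kv})-\sum_k\mathrm{kl}(s_{k\cdot}+\Delta^p_{k\cdot},s_{k\cdot}),$$
and $0\le\mathrm{kl}(x,y)\le(x-y)^2/y$.

Let $a$ and $a'$ be the old and new contributions of shard $p$ to $s$, so that $\Delta^p=a'-a$. Each token is updated once. Passing to token marginals and applying the log-sum inequality gives
$$\frac1n\sum_{i\in I_p}d_i\ge\sum_{k,v}\mathrm{kl}(a_{kv},a'_{kv}).$$
Entrywise, $a\le s$ and $s_i\le s+a'$. Section D.1 thus gives $a'\le C\eta(s+a')/\kappa_0$. For small $\eta$, this implies $a'\le s/100$.

Now fix one entry.

- If $a\le s/4$, then $\mathrm{kl}(a,a')\ge(a-a')^2/(2\max\{a,a'\})\ge2(a-a')^2/s$.
- If $a>s/4$, then $\mathrm{kl}(a,a')\ge a(\log25-1)\ge2a\ge2(a-a')^2/s$.

So (D.2) gives $\mathcal F(q)-\mathcal F(q')\ge d/2$.

Pinsker's inequality gives $n^{-1}\sum_id_{\rm TV}(q_i,q_i')\le C\sqrt d$, and hence $\max_i|s_i-s|\le C\sqrt d$. The contraction and Lipschitz bounds of Section D.1 then give
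$$\frac1n\sum_id_{\rm TV}(q_i,\mu_i^{\phi(s)})\le C\sqrt d.$$
Taking expected counts and normalizing the rows proves (D.1).

### D.3 Coupling

Start the deterministic iteration from point masses at a configuration with at least $\kappa_0n$ tokens per topic. Run independent document chains with its deterministic kernels. Couple each to AD-LDA, maximally whenever their current assignments agree, and let $p_{i,t}$ be the probability of disagreement.

The normalized counts of the independent chains have standard deviation $O(n^{-1/2})$. The Lipschitz bound on the kernels applies when the actual table is near the deterministic one, and it is trivial otherwise. Therefore
$$p_{i,t+1}\le p_{i,t}+\frac C{\sqrt n}+\frac Cn\sum_jp_{j,t}+\frac Cn\sum_{j\text{ before }i}p_{j,t+1},$$
where the last sum is within the shard. Grönwall's inequality gives $\max_ip_{i,t}\le C^{t+1}n^{-1/2}$.

For $t\le c\log n$, the actual and deterministic topic estimates thus differ by $O(n^{-1/4})$ in expectation. Summing (D.1), the expected total of $|\mathrm{EM}(\phi_t)-\phi_t|^2$ over such a window is at most $C$.

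Finally, split $[0,T)$ into at most $1+CT/\log n$ windows and restart the coupling in each. Section D.1 guarantees the required topic sizes except with exponentially small probability. Dividing by $T$ proves the theorem. ∎
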